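# The Curse of Many Agents Survives Mean Embedding: Sharp Logarithmic Rates for Kernel $Q$-Iteration with Independent Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field fitted $Q$-iteration (MF-FQI) controls a large population through a kernel on mean embeddings. Its known guarantee is polynomial when the Bellman updates are regular elements of the kernel's Hilbert space. We determine what remains of this guarantee in the simplest mean-field model: agents move independently in $[0,1]^d$, a central controller has two actions, and the reward averages $\alpha$-Hölder individual rewards. For every nondegenerate kernel, the policy learned from $n$ transitions can lose $\Omega((\log n)^{-1-\alpha/d})$, even with noiseless rewards, bounded concentration coefficients and infinitely many observed agents. For discount factors below $1/2$, one kernel attains this rate. For long horizons and high-dimensional agents, the best exponent of kernel approximation falls to $1/2$. In contrast, a deep set with a trained inner layer learns the same class at a polynomial rate.

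## 1 Introduction

In multi-agent reinforcement learning (MARL), the joint state space grows exponentially with the number of agents. When agents are exchangeable, the joint state can be replaced by their distribution, called the mean-field state. The value function is then a functional on an infinite-dimensional space and must be approximated.

Wang, Yang and Wang (2020) propose MF-FQI for this task. It embeds mean-field states in a reproducing kernel Hilbert space (RKHS) and runs fitted $Q$-iteration with a second kernel on the embeddings. Their error bound decays polynomially in the batch size $n$ and the number $N$ of observed agents, up to a bias $\psi_T$, the distance from the Bellman updates to the RKHS. Its constant depends on the regularity of the projected updates. This leaves open whether any kernel keeps both quantities small for a natural class of populations.

We show that no kernel does, already for agents that do not interact. Rewards are then linear in the mean-field state, but one maximization turns a population average into its absolute value. A kernel chosen in advance cannot resolve all these absolute values, and the resulting error changes the learned policy.

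**Contribution.** (i) We prove a logarithmic lower bound on the policy loss of MF-FQI for every nondegenerate kernel and every discount factor $\gamma$. (ii) For $\gamma<1/2$ we match it up to a constant. With the best kernel, MF-FQI therefore needs $\exp(\Theta(\varepsilon^{-d/(d+\alpha)}))$ transitions to reach loss $\varepsilon$. (iii) We show that long horizons make kernel approximation strictly harder. (iv) We give an algorithm that needs only $\mathrm{poly}(1/\varepsilon)$ transitions and observed agents on the same class.

**Related Works.** Szabó et al. (2016) and Bachoc et al. (2023) analyze the two-stage regression underlying MF-FQI. Such analyses cannot remove our obstruction, which persists at $N=\infty$. Huang et al. (2024) prove an exponential lower bound for mean-field control using transitions that depend on the population. Our agents do not interact, and our class is learnable. Makkar et al. (2026) learn the representation of the population from offline data, and our results give a reason to do so. Sun et al. (2019) and Dong et al. (2020) separate value-based from model-based learning in other settings.

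Lower bounds for fixed features go back to Barron (1993). The closest are those of Yehudai and Shamir (2019) and Kamath et al. (2020) for a single neuron, Daniely and Malach (2020) for parities, and Zweig and Bruna (2021) for symmetric functions. They concern approximation or surrogate loss in growing dimension. They do not bound policy loss, since an inaccurate value function can have an optimal greedy policy. Kovachki et al. (2024) obtain logarithmic rates for classes of operators that are hard for every method. To our knowledge, neither a policy lower bound covering all nondegenerate kernels nor the exponents below were known.

We borrow several tools. Lemma A.3 is a Hilbert-space form of the pattern matrix method (Sherstov, 2011), and Lemma A.2 follows the style of Špalek (2008). The long-horizon bound uses a theorem of Sherstov (2022). Our upper bounds adapt the split into a coarse part and a residual used in randomized and quantum integration, where the exponents $1/2+\alpha/d$ and $1+\alpha/d$ also appear (Bakhvalov, 1959; Novak, 2001).

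**Notations.** Let $\mathcal S=[0,1]^d$ and $\mathcal A=\{0,1\}$. Let $\mathcal M(\mathcal S)$ be the set of distributions on $\mathcal S$, and write $\langle w,p\rangle=\int w\,dp$. For $\alpha>0$, let $\mathcal W$ be the unit ball of the Hölder space $C^\alpha(\mathcal S)$. The norms of $L_1(\nu)$ and $L_2(\nu)$ are $\|\cdot\|_{1,\nu}$ and $\|\cdot\|_\nu$. Unless stated otherwise, $c,C>0$ depend only on $(\alpha,d,\gamma)$.

## 2 Mean-Field MARL with Independent Agents

### 2.1 Independent Agents

When the controller takes action $a$, an agent at $s$ earns $w_a(s)$ and moves according to a Markov kernel $P_a$, independently of the others. At the configuration $\omega=(a,p)$, the mean reward is $\langle w_a,p\rangle$ and the next mean-field state is $F\omega=pP_a$.

For a word $u$ of actions, define $w_{au}=P_aw_u$. Thus $w_{a_0\cdots a_t}(s)$ is the expected reward at time $t$ of an agent starting at $s$. Since the mean-field dynamics are deterministic,

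$$
Q^*(a_0,p)=\sup_{a_1,a_2,\dots}\ \sum_{t\ge0}\gamma^t\langle w_{a_0\cdots a_t},p\rangle. \tag{2.1}
$$

This is the familiar representation by linear pieces (Smallwood and Sondik, 1973).

**Definition 2.1 (Instances).** A population is *smooth* if $w_u\in\mathcal W$ for every word $u$. An *instance* is a smooth population together with a sampling distribution $\nu$ on configurations such that

$$
\int\sum_{a}g(a,F\omega)\,d\nu(\omega)\le3\int g\,d\nu\qquad\text{for all }g\ge0. \tag{2.2}
$$

The loss of a policy is $\mathcal L(\pi)=\|Q^*-Q^\pi\|_{1,\nu}$.

Up to a rescaling of rewards, smoothness holds whenever the rewards and the transition densities are uniformly Hölder in the current state. Condition (2.2) says that the data cover their own successors.

### 2.2 Mean Embedding

Identify $(a,p)$ with the measure $\delta_a\times p$. A kernel $k$ on $\mathcal A\times\mathcal S$ defines the embedding $\mu_\omega=\int k(\cdot,z)\,d\omega(z)$. A kernel $K$ on embeddings defines an RKHS $\mathcal H(K)$ with norm $\|\cdot\|_K$. Write $K_\omega=K(\cdot,\mu_\omega)$ and $f(\omega)=f(\mu_\omega)$.

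**Assumption 2.2 (Kernels).**

1. The kernel $k$ is continuous and universal, $\|K_\omega\|_K^2\le\varsigma$, and $\|K_\omega-K_{\omega'}\|_K\le L\|\mu_\omega-\mu_{\omega'}\|^h$ for some $h\in(0,1]$.
2. If $\omega_1,\dots,\omega_r$ are linearly independent measures, then $K_{\omega_1},\dots,K_{\omega_r}$ are linearly independent.

Part 1 is the regularity condition of Wang et al. (2020). Part 2 is what we mean by nondegenerate. It holds for linear $K$ and for every strictly positive definite $K$, including the Gaussian and Laplace kernels. If it fails, all of $\mathcal H(K)$ satisfies a linear relation that some smooth reward violates, so the kernel cannot even approximate the rewards.

### 2.3 Mean-Field Fitted $Q$-Iteration

Draw $\omega_i=(a_i,p_i)$ independently from $\nu$ for $i\le n$, and let $p_i'=F\omega_i$. The learner sees $a_i$, a reward $r_i\in[-1,1]$ with mean $\langle w_{a_i},p_i\rangle$, and empirical measures $\hat p_i,\hat p_i'$ of $N$ independent draws from $p_i,p_i'$. These observations are independent given $\omega_i$. We allow $N=\infty$, meaning exact observation.

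Let $\hat\omega_i=(a_i,\hat p_i)$ and $Q_{\max}=1/(1-\gamma)$. Starting from $\hat Q_0$, MF-FQI computes

$$
\begin{aligned}
y_{\ell,i}&=r_i+\gamma\hat V_\ell(\hat p_i'),\qquad \hat V_\ell=\max_a\hat Q_\ell(a,\cdot),\\
f_{\ell+1}&=\operatorname*{argmin}_{f\in\mathcal H(K)}\frac1n\sum_i\bigl(f(\hat\omega_i)-y_{\ell,i}\bigr)^2+\lambda\|f\|_K^2,\qquad \hat Q_{\ell+1}=\min\{f_{\ell+1},Q_{\max}\}.
\end{aligned}
$$

It uses the same batch in every iteration and returns a greedy policy $\pi_\kappa$ for $\hat Q_\kappa$. We consider all tunings for which, as $n\to\infty$,

$$
\lambda\to0,\qquad n\lambda/\log n\to\infty,\qquad N^h\lambda\to\infty. \tag{2.3}
$$

Wang et al. require $n\gtrsim\lambda^{-1-1/b}$ for a constant $b>1$, and $N^h\gtrsim\lambda^{-2}$. Hence (2.3) includes every vanishing $\lambda$ that their analysis allows.

## 3 Main Results

**Theorem 3.1 (Lower Bound for Every Kernel).** For all $\alpha>0$, $d\ge1$ and $\gamma\in(0,1)$ there is $c>0$ with the following property. Fix kernels satisfying Assumption 2.2 and a tuning satisfying (2.3). Suppose that either $\hat Q_0=0$ and $\kappa\ge2$, or $|\hat Q_0|\le Q_{\max}$ and $\kappa/\log\log n\to\infty$. Then there is a sequence of instances on which, with probability tending to one,

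$$
\mathcal L(\pi_\kappa)\ge c\,(\log n)^{-1-\alpha/d}.
$$

In these instances rewards are noiseless, and every distribution reachable from $\nu$ under any sequence of policies has density at most $3$ with respect to $\nu$.

*Proof.* The proof is in §A.1. ∎

The density bound gives the concentration assumption of Wang et al. with $\Phi(\nu,\nu)\le\sqrt3$. Theorem 3.1 does not contradict their bound. It shows that no kernel satisfies their remaining hypotheses on this class with uniform constants and polynomially small bias.

The states of the hard instance are empirical measures of $G=\Theta(\log n)$ agents that move deterministically. It is therefore also an exchangeable $G$-player problem on which $e^{cG}$ transitions leave a loss of order $G^{-1-\alpha/d}$. In this sense the curse of many agents persists.

We next ask how well a kernel can represent $Q^*$. Define

$$
\mathcal E_K(R)=\sup_{\text{smooth populations}}\ \inf_{\|f\|_K\le R}\|f-Q^*\|_\infty .
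$$

**Theorem 3.2 (Approximation Error).** The following hold for all sufficiently large $R$.

1. Every bounded kernel has $\mathcal E_K(R)\ge c(\log R)^{-1-\alpha/d}$.
2. For every $\eta>0$ there is $\eta'>0$ such that, if $\gamma>1-\eta'$ and $\alpha/d<\eta'$, every bounded kernel has $\mathcal E_K(R)\ge(\log R)^{-1/2-\eta}$.
3. There are kernels satisfying Assumption 2.2 with $h=1$ such that

$$
\mathcal E_K(R)\le\begin{cases}C(\log R)^{-1-\alpha/d},&\gamma<1/2,\\ C(\log R)^{-1/2-\alpha/d},&1/2\le\gamma<1.\end{cases}
$$

*Proof.* The proof is in §A.2. ∎

**Theorem 3.3 (Matching Upper Bound).** Let $\gamma<1/2$. Run MF-FQI with the kernels of Theorem 3.2(3), $\lambda=n^{-1/3}$, $N\ge n$, $\kappa\ge\log n$ and $|\hat Q_0|\le Q_{\max}$. With probability tending to one, uniformly over instances,

$$
\mathcal L(\pi_\kappa)\le C(\log n)^{-1-\alpha/d}.
$$

*Proof.* The proof is in §A.3. ∎

The slow rate comes from regressing after maximizing, and reversing the order avoids it. For words of length at most $T+1$, define

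$$
\hat w_a\in\operatorname*{argmin}_{w\in\mathcal W}\sum_{i:a_i=a}\bigl(\langle w,\hat p_i\rangle-r_i\bigr)^2,\qquad
\hat w_{au}\in\operatorname*{argmin}_{w\in\mathcal W}\sum_{i:a_i=a}\bigl(\langle w,\hat p_i\rangle-\langle\hat w_u,\hat p_i'\rangle\bigr)^2, \tag{3.1}
$$

and set $\tilde Q(a_0,p)=\max_{a_1,\dots,a_T}\sum_{t\le T}\gamma^t\langle\hat w_{a_0\cdots a_t},p\rangle$. This is a deep set (Zaheer et al., 2017) whose inner layer is trained and whose outer function is a maximum.

**Theorem 3.4 (Polynomial Rate with Trained Features).** For every $\gamma\in(0,1)$ and a suitable $T=O(\log\min\{n,N\})$, a greedy policy $\tilde\pi$ for $\tilde Q$ satisfies $\mathbb E\,\mathcal L(\tilde\pi)\le C\min\{n,N\}^{-c}$ on every instance.

*Proof.* The proof is in §A.4. ∎

**Phase Transition.** Theorem 3.2 identifies two regimes for the RKHS radius $R$ that the best kernel needs to reach accuracy $\varepsilon$.

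1. For $\gamma<1/2$, we have $\log R\asymp\varepsilon^{-d/(d+\alpha)}$. The exponent is below one.
2. As $\gamma\to1$ and $\alpha/d\to0$, we have $\log R=\varepsilon^{-2+o(1)}$. At this level of precision, no kernel improves on tabulating the discretized positions of $\varepsilon^{-2}$ sampled agents.

## 4 Limitation and Future Work

Theorem 3.1 is a worst-case statement: the instance depends on the kernel and on $n$. It does not cover tunings outside (2.3), such as interpolation. The matching policy bound requires $\gamma<1/2$, and its kernel is not designed for computation. The long-horizon bounds concern uniform approximation of $Q^*$. Their analogue for policy loss and the exact exponent at intermediate $\gamma$ remain open. We have not optimized the exponent in Theorem 3.4.

## References

- Bachoc, F., Béthune, L., González-Sanz, A. and Loubes, J.-M. (2023). Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335.
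- Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik MGU*.
- Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.
- Daniely, A. and Malach, E. (2020). Learning parities with neural networks. *NeurIPS*.
- DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.
- Dong, K., Luo, Y., Yu, T., Finn, C. and Ma, T. (2020). On the expressivity of neural networks for deep reinforcement learning. *ICML*.
- Huang, J., He, N. and Krause, A. (2024). Model-based RL for mean-field games is not statistically harder than single-agent RL. arXiv:2402.05724.
- Kamath, P., Montasser, O. and Srebro, N. (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*.
- Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
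- Kovachki, N., Lanthaler, S. and Mhaskar, H. (2024). Data complexity estimates for operator learning. arXiv preprint.
- Makkar, A., Unger, B., Kwon, J., Laurière, M., Vinitsky, E. and Efroni, Y. (2026). Towards scaling reinforcement learning to massive populations: learning mean-field representations. arXiv:2609.02928.
- Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.
- Novak, E. (2001). Quantum complexity of integration. *J. Complexity* 17.
- Sherstov, A. A. (2011). The pattern matrix method. *SIAM J. Comput.* 40.
- Sherstov, A. A. (2022). The approximate degree of DNF and CNF formulas. *STOC*.
- Smallwood, R. and Sondik, E. (1973). The optimal control of partially observable Markov processes over a finite horizon. *Oper. Res.* 21.
- Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.
- Sun, W., Jiang, N., Krishnamurthy, A., Agarwal, A. and Langford, J. (2019). Model-based RL in contextual decision processes. *COLT*.
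- Szabó, Z., Sriperumbudur, B., Póczos, B. and Gretton, A. (2016). Learning theory for distribution regression. *JMLR* 17.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Wang, L., Yang, Z. and Wang, Z. (2020). Breaking the curse of many agents: provable mean embedding Q-iteration for mean-field reinforcement learning. arXiv:2006.11917.
- Yehudai, G. and Shamir, O. (2019). On the power and limitations of random features for understanding neural networks. *NeurIPS*.
- Zaheer, M., Kottur, S., Ravanbakhsh, S., Póczos, B., Salakhutdinov, R. and Smola, A. (2017). Deep sets. *NeurIPS*.
- Zweig, A. and Bruna, J. (2021). A functional perspective on learning symmetric functions with neural networks. *ICML*.

## A Proof of Main Results

### A.1 Proof of Theorem 3.1

We use four lemmas, which are proved in §B.

**Lemma A.1 (Finite Models).** There is $c_0=c_0(\alpha,d)>0$ with the following property. Take finitely many sites whose balls of radius $\delta$ are disjoint and lie in $\mathcal S$. Suppose that each action maps sites to sites, that rewards at sites are at most $c_0\delta^\alpha$ in absolute value, and that one site $\partial$ is absorbing with zero reward. Then this model extends to a smooth population.

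**Lemma A.2 (Moment Matching).** Let $B\ge2$ and $m\ge1$ be integers, let $M=4Bm$, and put $\tau(z)=\frac12\sum_jz_j$ on $\{\pm1\}^M$. There are distributions $\rho_0,\rho_1$ that agree on all polynomials of degree at most $2m$ and satisfy

$$
\rho_0(\tau\ne0)\le3/B^2,\qquad\rho_1(|\tau|\ge1)=1,\qquad\mathbb E_{\rho_0}\tau^2=\mathbb E_{\rho_1}\tau^2\le5.
$$

**Lemma A.3 (Hidden Coordinates).** Let distributions $\rho_0,\rho_1$ on $\{\pm1\}^M$ agree on polynomials of degree at most $2m$. Let $D\ge2M$, and let $\Psi$ map $\{\pm1\}^D$ to a Hilbert space with $\|\Psi\|^2\le\varsigma$. There are distinct indices $i_j$ and signs $\sigma_j$, $j\le M$, such that

$$
\|\mathbb E_{\tilde\rho_1}\Psi-\mathbb E_{\tilde\rho_0}\Psi\|\le2\sqrt\varsigma\,2^{-m}.
$$

Here, under $\tilde\rho_a$, the vector $z(x)=(\sigma_jx_{i_j})_{j\le M}$ has law $\rho_a$ and the other coordinates of $x$ are independent uniform signs.

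**Lemma A.4 (Sampling).** Assume (2.3), and suppose that either $\nu$ is supported on $n^{O(1)}$ points or $n\lambda^2\to\infty$. Let $\chi$ be the indicator of a set of configurations. Let $(\xi_i,\hat\xi_i)$ be either $(\omega_i,\hat\omega_i)$ or $((a,p_i'),(a,\hat p_i'))$ for a fixed $a$. With probability tending to one, simultaneously for all $f\in\mathcal H(K)$,

$$
\begin{aligned}
\tfrac1n\textstyle\sum_i(f(\hat\xi_i)-f(\xi_i))^2&\le o(1)\,\lambda\|f\|_K^2,\\
\bigl|\tfrac1n\textstyle\sum_i\chi(\omega_i)f(\hat\xi_i)-\mathbb E[\chi f(\xi)]\bigr|&\le o(1)\sqrt\lambda\,\|f\|_K,\\
\bigl|\tfrac1n\textstyle\sum_i\chi(\omega_i)f(\hat\xi_i)^2-\mathbb E[\chi f(\xi)^2]\bigr|&\le o(1)\bigl(\mathbb E[\chi f(\xi)^2]+\lambda\|f\|_K^2\bigr).
\end{aligned}
$$

When $n\lambda^2\to\infty$, the conclusion is uniform over instances.

Let $\langle\cdot,\cdot\rangle_n$ be the normalized inner product on $\mathbb R^n$, with elements of $\mathcal H(K)$ evaluated at the $\hat\omega_i$. Put $\|f\|_{n,\lambda}^2=\|f\|_n^2+\lambda\|f\|_K^2$. Lemma A.4 gives $\|f\|_\nu\le(1+o(1))\|f\|_{n,\lambda}$. The ridge fit $f$ of a vector $y$ satisfies

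$$
\langle f-y,\phi\rangle_n+\lambda\langle f,\phi\rangle_K=0\qquad\text{for all }\phi\in\mathcal H(K). \tag{A.1}
$$

Taking $\phi=f-g$ and applying Cauchy–Schwarz gives

$$
\|f-g\|_{n,\lambda}\le\|y-g\|_n+\sqrt\lambda\|g\|_K\qquad\text{for all }g\in\mathcal H(K). \tag{A.2}
$$

**Step 1: The instance.** Fix the following constants, which depend only on $\gamma$:

$$
\theta=\frac{\gamma^2}2,\quad U=\frac{33}{1-\gamma},\quad\Lambda=\frac{400U^2}\theta,\quad q=\Bigl(\frac\theta{40U}\Bigr)^2,\quad B=\bigl\lceil\sqrt{6/q}\,\bigr\rceil.
$$

Let $m=\lceil\log_2n\rceil$ and $M=4Bm$. Let $D$ be the least $d$-th power that is at least $2M$.

Fix six disjoint closed cubes $E_0^0,E_0^1,E_1^0,E_1^1,E_2,E_3$ and a separate point $\partial$, all in the interior of $\mathcal S$. Divide each cube into $D$ equal subcubes. In subcube $i$ place two sites labeled $(i,\pm1)$, so that Lemma A.1 applies with $\delta\asymp D^{-1/d}$. For a cube $E$ and $x\in\{\pm1\}^D$, let $E[x]$ be uniform on the sites $(i,x_i)$, $i\le D$.

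Agents keep their labels and move from $E_0^b$ to $E_1^b$. From $E_1^b$ they move to $E_2$ if the action is $b$, and to $\partial$ otherwise. They move from $E_2$ to $E_3$, and from $E_3$ to the absorbing site $\partial$. The mean-field states form five stages:

$$
\begin{aligned}
p^{(j)}(x^0,x^1)&=\tfrac12E_j^0[x^0]+\tfrac12E_j^1[x^1] &&(j=0,1),\\
p^{(j)}(x)&=\tfrac12E_j[x]+\tfrac12\delta_\partial &&(j=2,3),\\
p^{(4)}&=\delta_\partial .
\end{aligned}
$$

Apply Lemma A.3 to the distributions of Lemma A.2, with $\Psi(x)=K_{(1,p^{(2)}(x))}$. Write $\tau(x)$ for $\tau(z(x))$, and let

$$
\epsilon=c_0\delta^\alpha/D\asymp(\log n)^{-1-\alpha/d}.
$$

The nonzero individual rewards are:

- $-\theta\epsilon$ at the sites of $E_1^0$ and $E_1^1$, under action $1$;
- $-2\Lambda\epsilon$ at the sites of $E_2$, under action $0$;
- $(2a-1)D\epsilon\sigma_jy$ at the site $(i_j,y)$ of $E_3$, under action $a$.

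For large $n$, Lemma A.1 gives a smooth population. The population rewards at stages $1,2,3$ are $-\theta\epsilon a$, $-\Lambda\epsilon(1-a)$ and $(2a-1)\epsilon\tau(x)$, and they are observed without noise.

Under $\nu$, stage $j$ has probability $4^j/341$, and the action is uniform and independent of the state. At stages $0,1$ take $(x^0,x^1)\sim\tilde\rho_0\otimes\tilde\rho_1$. At stages $2,3$ take $x\sim(\tilde\rho_0+\tilde\rho_1)/2$. One transition carries the state law of each stage to that of the next, so

$$
\int_{\text{stage}\le2}\sum_ag(a,F\omega)\,d\nu=\frac12\int_{1\le\text{stage}\le3}g\,d\nu. \tag{A.3}
$$

The corresponding factor for transitions into stage $4$ is $5/2$. This proves (2.2).

After one or more steps under any policies, each of stages $1,2,3$ has at most a quarter of its original mass. Its conditional state law and its conditional action law each grow by a factor of at most two. At stage $4$ the density is at most $2\cdot341/256<3$. This proves the density claim.

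At stage $1$ we have $Q^*(a,\cdot)=\epsilon(\gamma^2|\tau(x^a)|-\theta a)$. Whenever $\tau(x^0)=0$, action $1$ is better by at least $\theta\epsilon$. Let $\mathbb P_1$ and $\mathbb E_1$ refer to the stage-$1$ state law. The contribution of stage $0$ to the loss gives

$$
\mathcal L(\pi)\ge\frac{\gamma\theta\epsilon}{341}\Bigl(\mathbb P_1(\pi=0)-\frac q2\Bigr). \tag{A.4}
$$

**Step 2: Regression preserves cell averages.** From now on divide rewards and iterates by $\epsilon$. The algorithm is unchanged, except that it truncates at $\bar Q=Q_{\max}/\epsilon\to\infty$.

Call a stage and an action a *cell*, and let $\chi_{j,a}$ be its indicator. As a vector, $\chi_{j,a}$ is evaluated at the exact $\omega_i$. Since $D=O(\log n)$, the support of $\nu$ has size $n^{O(1)}$. We work on the event where:

- Lemma A.4 holds for all unions of cells;
- the empirical cell frequencies are within $o(1)$ of their means;
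- $n^{-1}\sum_{i:\text{stage }3}\tau(x_i)^2\le6$.

Since $|\tau|=O(\log n)$, Hoeffding's inequality shows that this event has probability tending to one. All $o(1)$ terms below are uniform in the iteration.

As $D\to\infty$, the measure $E[x]$ converges to the uniform law on $E$ in Wasserstein distance, uniformly in $x$. By continuity of the kernels, the features in each cell converge uniformly to the feature of one limiting configuration. The ten limiting configurations are linearly independent. Assumption 2.2(2) therefore gives fixed $g_{j,a}\in\mathcal H(K)$ with $g_{j,a}-\chi_{j,a}=o(1)$ uniformly over the five stages.

By Lemma A.4, $\|g_{j,a}-\chi_{j,a}\|_n=o(1)$. Take $\phi=g_{j,a}$ in (A.1), and use $\|f\|_{n,\lambda}\le\|y\|_n$ and $\lambda\to0$. This yields

$$
|\langle\chi_{j,a},f_{\ell+1}-y_\ell\rangle_n|\le o(1)\|y_\ell\|_n. \tag{A.5}
$$

**Step 3: The iterates stay bounded.** Define

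$$
g=-\theta g_{1,1}-\Lambda g_{2,0},\quad u_\ell=f_\ell-g,\quad b_\ell=\|u_\ell\|_{n,\lambda},\quad v_\ell=\max_a|f_\ell(a,\delta_\partial)|.
$$

The function $g$ approximates $-\theta\chi_{1,1}-\Lambda\chi_{2,0}$, whose maximum over actions is zero at every state. Let $e_i$ be the largest difference, over actions, between $g$ at $\hat p_i'$ and this function at $p_i'$. Then $\|e\|_n=o(1)$ and

$$
|\hat V_\ell(\hat p_i')|\le\max_a|u_\ell(a,\hat p_i')|+e_i .
$$

By (A.3) and Lemma A.4,

$$
\frac1n\sum_{i:\text{stage}\le2}\ \sum_au_\ell(a,\hat p_i')^2\le\bigl(\tfrac12+o(1)\bigr)b_\ell^2. \tag{A.6}
$$

Every other sample has $\hat p_i'=\delta_\partial$, where $|\hat V_\ell|\le v_\ell$. Thus $\|y_\ell-g\|_n\le\frac52+\frac34b_\ell+v_\ell$ for large $n$. Apply (A.2), and apply (A.5) to the two terminal cells, to obtain

$$
b_{\ell+1}\le3+\tfrac34b_\ell+v_\ell,\qquad v_{\ell+1}\le\gamma v_\ell+o(1)(1+b_\ell+v_\ell).
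$$

Hence $S_\ell=b_\ell+2v_\ell/(1-\gamma)$ satisfies $S_{\ell+1}\le4+\frac{7+\gamma}8S_\ell$ for large $n$. If $\hat Q_0=0$, then $S_1\le4$. For any bounded initialization, $S_1=O(1/\epsilon)$, and $\log(1/\epsilon)=O(\log\log n)$. Under either hypothesis of the theorem,

$$
b_{\kappa-1}\le U,\qquad b_\kappa\le U. \tag{A.7}
$$

**Step 4: The two actions appear to have the same future.** For a stage-$1$ sample, put $z_a=u_{\kappa-1}(a,\hat p_i')$. Its continuation value $\hat V_{\kappa-1}(\hat p_i')$ is within $e_i$ of $\min\{\bar Q,\max\{z_1,z_0-\Lambda\}\}$. Once $\bar Q\ge\Lambda$, this differs from $z_1$ by at most

$$
(z_0-z_1-\Lambda)_++(z_1-\bar Q)_+\le(z_0^2+z_1^2)/\Lambda,
$$

where we used $(x-\Lambda)_+\le x^2/(4\Lambda)$. By (A.6) and (A.7), the sum of these differences over stage-$1$ samples is at most $nU^2/\Lambda$.

Each stage-$1$ cell has mass $2/341$. By Lemma A.4, the average of $z_1$ over the cell $(1,a)$ is

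$$
\mathbb E_{\tilde\rho_a}u_{\kappa-1}(1,p^{(2)}(x))+o(1).
$$

By Lemma A.3, these two expectations differ by at most $2\sqrt\varsigma\,2^{-m}U/\sqrt\lambda=o(1)$.

Let $A=f_\kappa(1,\cdot)-f_\kappa(0,\cdot)$. Apply (A.5) and Lemma A.4 to both stage-$1$ cells and subtract:

$$
\mathbb E_1A\le-\theta+\frac{341}2\cdot\frac{U^2}\Lambda+o(1)\le-\frac\theta2 .
$$

Also, (A.7) gives $(\mathbb E_1A^2)^{1/2}\le\sqrt{341}\,\|u_\kappa\|_\nu+\theta+o(1)\le20U$. Cauchy–Schwarz now implies $\mathbb P_1(A<0)\ge q$.

Chebyshev's inequality gives $\mathbb P_1(f_\kappa(1,\cdot)\ge\bar Q)=o(1)$. Outside this event, $A<0$ forces the greedy action to be $0$. Thus $\mathbb P_1(\pi_\kappa=0)\ge q-o(1)$, and (A.4) completes the proof. ∎

### A.2 Proof of Theorem 3.2

**Part 1.** Use the population of §A.1 with $B=8$ and $m=\lceil2\log_2R\rceil$. Its construction needs only boundedness of $K$. We have $Q^*(1,p^{(2)}(x))=\gamma\epsilon|\tau(x)|$, and Lemma A.2 with Cauchy–Schwarz gives

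$$
\mathbb E_{\rho_1}|\tau|-\mathbb E_{\rho_0}|\tau|\ge1-\sqrt{15}/8>1/2 .
$$

If $\|f\|_K\le R$, the corresponding means of $f$ differ by at most $2\sqrt\varsigma/R$. Hence $\|f-Q^*\|_\infty\ge\gamma\epsilon/4-\sqrt\varsigma/R$, where $\epsilon\asymp(\log R)^{-1-\alpha/d}$.

**Part 2.** We use the following theorem of Sherstov (2022). *For every $\eta_0\in(0,1)$ there are a constant $k_0$ and DNF formulas $\Gamma_M:\{\pm1\}^M\to\{0,1\}$, with at most $k_0$ literals per term, such that every polynomial uniformly within $1/3$ of $\Gamma_M$ has degree $\Omega(M^{1-\eta_0})$.*

Choose $\eta_0$ with $(1/2+\eta_0)/(1-\eta_0)<1/2+\eta$. Let $m=\lceil2\log_2R\rceil$, and take $M\asymp m^{1/(1-\eta_0)}$ so that this degree exceeds $2m$. Linear programming duality gives distributions $\rho_0,\rho_1$ that agree up to degree $2m$ and satisfy $\mathbb E_{\rho_1}\Gamma_M-\mathbb E_{\rho_0}\Gamma_M\ge2/3$.

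Let $D\in[2M,4M)$ be a power of two, and let $H_1,\dots,H_D$ be the rows of a Hadamard matrix. For $x\in\{\pm1\}^D$, write $x/\sqrt D=\sum_jc_jH_j$. Then $\|c\|_2=D^{-1/2}$, so $\|c\|_1\le1$. Hence some distribution $q_x$ on $\{\pm H_j\}$ has mean $x/\sqrt D$.

Take a complete binary tree of depth $T=O(k_0\log M)$ with more leaves than $\Gamma_M$ has terms, and add a start node above its root. An agent's state is a pair $(H,v)$, where $H\in\{\pm H_j\}$ and $v$ is a node. The vector $H$ never changes. The start node leads to the root, actions then select children, and leaves lead to $\partial$. There are at most $M^{C_1}$ states, with $C_1=C_1(k_0)$. Place them at sites with $\delta\ge cM^{-C_1/d}$.

Let $p_x$ be the population at the start node with $H\sim q_x$. Apply Lemma A.3 with $\Psi(x)=K_{(0,p_x)}$. Assign each term of $\Gamma_M(z(x))$ to a leaf. If the term requires $b_lx_{j_l}=1$ for $l\le k'$, give that leaf the reward

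$$
\sigma_0\Bigl(\sum_{l\le k'}b_lH(j_l)-\frac{k'-2}{\sqrt D}\Bigr),\qquad\sigma_0=\frac{c_0\delta^\alpha}{2k_0+2}.
$$

All other rewards are zero, and Lemma A.1 applies. The population reward at this leaf is $2\sigma_0/\sqrt D$ if the term is satisfied, and at most zero otherwise. Therefore

$$
Q^*(0,p_x)=\epsilon\,\Gamma_M(z(x)),\qquad\epsilon=2\gamma^{T+1}\sigma_0/\sqrt D .
$$

As in Part 1, $\mathcal E_K(R)\ge\epsilon/3-\sqrt\varsigma/R$. If $1-\gamma$ and $\alpha/d$ are small enough in terms of $\eta_0$ and $k_0$, then $\epsilon\ge M^{-1/2-\eta_0}$ for large $M$. The choice of $\eta_0$ gives the claim.

**Part 3.** Let $m=2^{j_0d}$ for an integer $j_0\ge1$. Put $\epsilon_m=m^{-1-\alpha/d}$ if $\gamma<1/2$, and $\epsilon_m=m^{-1/2-\alpha/d}$ otherwise. We first construct a space $V_m$ of bounded functions on $\mathcal M(\mathcal S)$, of dimension at most $e^{Cm}$, that approximates every $Q^*(a,\cdot)$ within $C\epsilon_m$.

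*Localization.* The piecewise Taylor approximation of $w\in\mathcal W$ on dyadic cubes of side $2^{-j}$ has error at most $C2^{-j\alpha}$. Expanding successive differences in rescaled local monomials gives

$$
\langle w,p\rangle=\sum_{j\ge0}2^{-j\alpha}\langle c_j(w),b_j(p)\rangle,\qquad\|c_j(w)\|_\infty\le C_0,\quad\|b_j(p)\|_1\le1 .
$$

Here $b_j(p)\in\mathbb R^{n_j}$ lists the normalized local moments of $p$, and $n_j\le C2^{jd}$.

For $j<j_0$, round $b_j(p)$ to a point $\bar b_j$ of an $\ell_1$-net of radius $\delta_j=2^{-2\alpha(j_0-j)}$. For $j\ge j_0$, put $\bar b_j=0$ and $\delta_j=1$. The rounded values partition $\mathcal M(\mathcal S)$ into at most $\prod_{j<j_0}(3/\delta_j)^{n_j}\le e^{Cm}$ regions. It suffices to build the space on one region.

On a region, $y_j=(b_j(p)-\bar b_j)/\delta_j$ lies in the unit $\ell_1$-ball, and

$$
\langle w_u,p\rangle=\text{const}_u+\sum_jA_j\zeta_{u,j},\qquad\zeta_{u,j}=\langle c_j(w_u),y_j\rangle,\qquad A_j=m^{-\alpha/d}2^{-\alpha|j-j_0|}.
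$$

Replace each $\zeta_{u,j}$ in (2.1) by a random $\tilde\zeta_{u,j}$, and take the expectation. The resulting error is at most

$$
\sum_{t,j}\gamma^tA_j\,\mathbb E\max_{|u|=t+1}|\tilde\zeta_{u,j}-\zeta_{u,j}|. \tag{A.8}
$$

Give level $j$ the budget $m_j=m2^{-\alpha|j-j_0|/2}$. Since $n_j/m_j\le C2^{(d+\alpha)|j-j_0|}$, for each fixed $C'\ge1$ we have

$$
\sum_j\log\binom{2n_j+\lfloor C'm_j\rfloor}{\lfloor C'm_j\rfloor}\le C\sum_jm_j(1+|j-j_0|)\le Cm. \tag{A.9}
$$

*Any discount factor.* We use Maurey's sampling argument. The vector $y_j$ is the mean of a random vector that is either zero or a signed coordinate vector. Replace $y_j$ by the average of $\lfloor m_j\rfloor$ independent copies, or by zero if $m_j<1$.

Hoeffding's maximal inequality bounds the expectation in (A.8) by $C\sqrt{(t+1)/m_j}$. The error is therefore at most $Cm^{-1/2-\alpha/d}$. The approximant is a linear combination of the probabilities of the possible outcomes. These are functions of $p$ that do not depend on the population model, and (A.9) bounds their number by $e^{Cm}$.

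*Discount factor below $1/2$.* Choose $\beta>2$ and an even integer $q$ with $2^{1/q}\beta\gamma<1$. For each integer $r\ge0$, there is a probability density on $[-\pi,\pi]$ that is an even trigonometric polynomial of degree at most $r$ and has $q$-th moment at most $(C_q/(r+1))^q$. This is the generalized Jackson kernel (DeVore and Lorentz, 1993, Chapter 7).

Write $\zeta_{u,j}=C_0\cos\phi_{u,j}$, and set $\tilde\zeta_{u,j}=C_0\cos(\phi_{u,j}+\vartheta_{u,j})$. The $\vartheta_{u,j}$ are independent, with the above density for $r=\lfloor m_j\beta^{-t}\rfloor$ when $|u|=t+1$. The expectation in (A.8) is at most $C2^{t/q}\beta^t/m_j$, so the error is at most $Cm^{-1-\alpha/d}$.

The approximant is an even trigonometric polynomial of degree at most $r$ in $\phi_{u,j}$. It is therefore an algebraic polynomial of degree at most $r$ in $\zeta_{u,j}$. Only finitely many of these degrees are nonzero. Its total degree in $y_j$ is at most $\sum_t2^{t+1}m_j\beta^{-t}\le C'm_j$. By (A.9), such polynomials span a space of dimension at most $e^{Cm}$.

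*From spaces to a kernel.* Let $e_1=1,e_2,\dots$ be the products $\prod_i\cos(\pi l_is_i)$ with integers $l_i\ge0$, ordered by $\max_il_i$. The kernel

$$
k((a,s),(a',s'))=\mathbf 1\{a=a'\}\sum_jj^{-2}e_j(s)e_j(s')
$$

is continuous and universal. By Jackson's theorem, for some $J\le m^C$, every $w\in\mathcal W$ is within $C\epsilon_m$ of a combination of $e_1,\dots,e_J$ with bounded coefficients. With $v(p)=(\langle e_j,p\rangle)_{j\le J}$, equation (2.1) gives

$$
|Q^*(a,p)-Q^*(a,p')|\le C\epsilon_m+C\sqrt J\,\|v(p)-v(p')\|_2. \tag{A.10}
$$

Put $\sigma=\epsilon_m/J$. Choose finitely many distributions whose images form a $\sigma$-net of $v(\mathcal M(\mathcal S))$. Let $p[y]$ be the one whose image is nearest to $y\in\mathbb R^J$. Define

$$
(\mathcal T_m\phi)(p)=\mathbb E\,\phi\bigl(p[v(p)+\sigma Z]\bigr),\qquad Z\sim N(0,I_J).
$$

This operator is a contraction in the uniform norm. The image of $p[v(p)+\sigma Z]$ is within $\sigma(1+2\|Z\|_2)$ of $v(p)$. By (A.10), $\mathcal T_m$ therefore moves $Q^*(a,\cdot)$ by at most $C\epsilon_m$. The total variation bound for shifted Gaussians gives

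$$
|\mathcal T_m\phi(p)-\mathcal T_m\phi(p')|\le\|\phi\|_\infty\,(J/\sigma)\,\|\mu_{(a,p)}-\mu_{(a,p')}\|.
$$

By Auerbach's lemma, $V_m$ has a basis $(\phi_{m,i})_i$ of uniform norm one in which the coefficients of any $\phi$ are at most $\|\phi\|_\infty$. Set

$$
K(\mu_\omega,\mu_{\omega'})=\langle\mu_\omega,\mu_{\omega'}\rangle+\mathbf 1\{a=a'\}\sum_me^{-C_2m}\sum_i\mathcal T_m\phi_{m,i}(p)\,\mathcal T_m\phi_{m,i}(p').
$$

For large $C_2$, this kernel is bounded and its feature map is Lipschitz for each action. Embeddings with different actions are at least $\sqrt2$ apart, so the feature map is Lipschitz everywhere. The linear term gives Assumption 2.2(2).

Every $Q^*$ is within $C\epsilon_m$ of a function of norm at most $e^{Cm}$. Taking the largest admissible $m$ with $e^{Cm}\le R$ completes the proof. ∎

### A.3 Proof of Theorem 3.3

We first bound policy loss by value error. For $g\ge0$, put $\mathcal Gg(\omega)=\max_ag(a,F\omega)$. This operator is monotone and subadditive, and (2.2) gives $\|\mathcal Gg\|_\nu\le\sqrt3\|g\|_\nu$.

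If $\pi$ is greedy for $Q$, then $e=Q^*-Q^\pi$ satisfies $e\le2\gamma\mathcal G|Q-Q^*|+\gamma\mathcal Ge$. Iterating gives, for every $\gamma$ and every $T'\ge0$,

$$
\mathcal L(\pi)\le2\sum_{l=1}^{T'}(\sqrt3\gamma)^l\,\|Q-Q^*\|_\nu+2\gamma^{T'}Q_{\max}. \tag{A.11}
$$

Let $\epsilon=(\log n)^{-1-\alpha/d}$. Theorem 3.2(3) gives $f^\circ$ with $\|f^\circ\|_K\le n^{1/12}$ and $\|f^\circ-Q^*\|_\infty\le C\epsilon$. In particular, $\sqrt\lambda\|f^\circ\|_K=o(\epsilon)$.

Let $\eta_i=r_i-\langle w_{a_i},p_i\rangle$. By (A.1), the ridge fit of $\eta$ has $\|\cdot\|_{n,\lambda}$-norm at most $\lambda^{-1/2}\|n^{-1}\sum_i\eta_iK_{\hat\omega_i}\|_K$. This quantity has second moment at most $\varsigma/(n\lambda)$, so it is at most $\epsilon$ with probability tending to one.

Since $Q^*\le Q_{\max}$, the Bellman equation gives

$$
|y_{\ell,i}-\eta_i-Q^*(\omega_i)|\le\gamma\max_a|f_\ell(a,\hat p_i')-Q^*(a,p_i')|.
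$$

Lemma A.4 applies because $n\lambda^2\to\infty$. Together with (2.2), it yields

$$
\|y_\ell-\eta-f^\circ\|_n\le(\sqrt3\gamma+o(1))\|f_\ell-f^\circ\|_{n,\lambda}+C\epsilon .
$$

By (A.2) and linearity of the ridge fit,

$$
\|f_{\ell+1}-f^\circ\|_{n,\lambda}\le0.9\,\|f_\ell-f^\circ\|_{n,\lambda}+C\epsilon .
$$

The first error is $O(1)$ and $\kappa\ge\log n$, so $\|f_\kappa-Q^*\|_\nu\le C\epsilon$. Truncation does not increase this error. Letting $T'\to\infty$ in (A.11) completes the proof. ∎

### A.4 Proof of Theorem 3.4

Divide the objectives in (3.1) by $n$, and allow any $w'\in\mathcal W$ in place of $\hat w_u$. Let $\Delta^2$ be the largest difference between such an objective and its expectation computed with exact states.

The class $\mathcal W$ has a uniform $\eta$-net of log-size $C\eta^{-d/\alpha}$ (Kolmogorov and Tikhomirov, 1959). Apply Hoeffding's maximal inequality on this net, first to the observed agents and then to the $n$ transitions. With $n_*=\min\{n,N\}$,

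$$
\mathbb E\Delta^2\le C\inf_{0<\eta\le1}\Bigl(\eta+\sqrt{\eta^{-d/\alpha}/n_*}\Bigr)\le Cn_*^{-\alpha/(2\alpha+d)} .
$$

For a word $u$ beginning with $a$, let $e_u$ be the $L_2(\nu)$-norm of $\langle\hat w_u-w_u,p\rangle$ restricted to action $a$. Minimality gives $e_a\le\sqrt2\Delta$.

Since $\langle w_{au},p\rangle=\langle w_u,F(a,p)\rangle$, condition (2.2) bounds the expected objective at $w_{au}$ by $3e_u^2$. The expected objective at $\hat w_{au}$ is then at most $3e_u^2+2\Delta^2$. The triangle inequality gives $e_{au}\le4e_u+2\Delta$, and hence $e_u\le5^{|u|}\Delta$. Summing over words in (2.1),

$$
\|\tilde Q-Q^*\|_\nu\le10^{T+2}\Delta+\gamma^{T+1}Q_{\max}.
$$

Take $T=\lfloor c_1\log n_*\rfloor$ with $c_1$ small. The right side then has expectation at most $Cn_*^{-c_2}$ for some $c_2>0$. Finally, apply (A.11) with $T'=\lfloor c_3\log n_*\rfloor$ and $c_3$ small. ∎

## B Proof of Supporting Lemmas

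### B.1 Proof of Lemma A.1

Fix a smooth $\varphi$ supported in the ball of radius $1/2$, with $\varphi(0)=1$. Extend the rewards by $w_a(s)=\sum_xw_a(x)\varphi((s-x)/\delta)$, where the sum runs over sites. Translate the ball around each site to the ball around its successor, and send all other points to $\partial$.

By induction, every $w_u$ has the form $\sum_xc_x\varphi((\cdot-x)/\delta)$ with $|c_x|\le c_0\delta^\alpha$. These bumps have supports at distance at least $\delta$ from one another. Their sum therefore lies in $\mathcal W$ when $c_0$ is small enough. ∎

### B.2 Proof of Lemma A.2

Let

$$
W(t)=(t^2-1)(t^2-B^2)\prod_{|j|\le m}(t-2Bj),
$$

and put $\psi(t)=W'(0)/W'(t)$ on its $2m+5$ roots. These weights are proportional to those of a divided difference, so they annihilate polynomials of degree at most $2m+3$.

We have $\psi(0)=1$. The signs alternate along the roots, so $\psi(\pm1)<0$. Using $\prod_{j\ge1}(1-1/(4j^2))=2/\pi$ and $(m+j)!\,(m-j)!\ge(m!)^2$, we obtain, for $j\ne0$,

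$$
|\psi(\pm B)|\le\frac1{B^2-1}\le\frac4{3B^2},\qquad|\psi(2Bj)|\le\frac{B^2}{(4B^2j^2-1)(4B^2j^2-B^2)}\le\frac1{9B^2j^4}.
$$

The positive and negative parts of $\psi$ have the same mass, which is at least one. Normalize them to obtain the laws of $\tau$ under $\rho_0$ and $\rho_1$, respectively. Then $|\tau|\ge1$ under $\rho_1$, and

$$
\rho_0(\tau\ne0)\le\frac8{3B^2}+\frac2{9B^2}\sum_{j\ge1}j^{-4}\le\frac3{B^2},\qquad\mathbb E_{\rho_0}\tau^2\le\frac83+\frac89\sum_{j\ge1}j^{-2}\le5 .
$$

Every root is an integer in $[-M/2,M/2]$ and is therefore a possible value of $\tau$. Given $\tau$, choose $z$ uniformly on the corresponding slice of the cube. The conditional mean of a polynomial of degree $r$ in $z$ is a polynomial of degree at most $r$ in $\tau$ (Minsky and Papert, 1969). Hence $\rho_0$ and $\rho_1$ agree up to degree $2m$, and in particular on $\tau^2$. ∎

### B.3 Proof of Lemma A.3

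Choose $i_j\in\{2j-1,2j\}$ and $\sigma_j\in\{\pm1\}$ independently and uniformly. Let $\hat\Psi(I)$ be the Fourier coefficients of $\Psi$ on the cube, so that $\sum_I\|\hat\Psi(I)\|^2\le\varsigma$.

For $S\subseteq\{1,\dots,M\}$, put $c_S=(\mathbb E_{\rho_1}-\mathbb E_{\rho_0})\prod_{j\in S}z_j$. Then $|c_S|\le2$, and $c_S=0$ when $|S|\le2m$. Therefore

$$
\mathbb E_{\tilde\rho_1}\Psi-\mathbb E_{\tilde\rho_0}\Psi=\sum_{|S|>2m}c_S\Bigl(\prod_{j\in S}\sigma_j\Bigr)\hat\Psi(\{i_j:j\in S\}).
$$

Averaging the squared norm over the signs removes all cross terms. A given set $I$ equals $\{i_j:j\in S\}$ for at most one $S$, and it does so with probability $2^{-|S|}$. The expected squared norm is thus at most $4\varsigma\,2^{-2m}$. Some choice of indices and signs attains this bound. ∎

### B.4 Proof of Lemma A.4

Since $k$ is bounded, $\mathbb E\|\mu_{\hat\xi}-\mu_\xi\|^2=O(1/N)$. Assumption 2.2 and Jensen's inequality give $\mathbb E\|K_{\hat\xi}-K_\xi\|_K^2=O(N^{-h})=o(\lambda)$. Markov's inequality proves the first claim. By that claim and Cauchy–Schwarz, it suffices to prove the other two with exact states.

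Put $Z_i=\chi(\omega_i)K_{\xi_i}$. The second claim follows from

$$
\mathbb E\Bigl\|\frac1n\sum_iZ_i-\mathbb EZ\Bigr\|_K^2\le\frac\varsigma n=o(\lambda).
$$

For the third claim, let $\Sigma=\mathbb E[Z\otimes Z]$ and $X_i=(\Sigma+\lambda)^{-1/2}(Z_i\otimes Z_i)(\Sigma+\lambda)^{-1/2}$. We must show that $n^{-1}\sum_iX_i-\mathbb EX$ tends to zero in operator norm, in probability.

Its expected squared Hilbert–Schmidt norm is at most $\varsigma^2/(n\lambda^2)$. This settles the case $n\lambda^2\to\infty$, uniformly over instances.

In the other case, the $X_i$ act on a space of dimension $n^{O(1)}$ and satisfy $0\preceq X_i\preceq(\varsigma/\lambda)I$ and $\mathbb EX_i^2\preceq(\varsigma/\lambda)I$. The matrix Bernstein inequality (Tropp, 2012) gives

$$
\mathbb P\Bigl(\Bigl\|\frac1n\sum_iX_i-\mathbb EX\Bigr\|\ge t\Bigr)\le n^{O(1)}\exp\Bigl(-\frac{n\lambda t^2}{2\varsigma(1+t/3)}\Bigr).
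$$

By (2.3), this tends to zero for every fixed $t>0$. ∎
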